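# EMPIRICAL GEOMETRY WITH UNKNOWN NOISE: RECOVERING THE DIMENSION FROM THE PHASE

Claude

*Autonomous unpublished manuscript*

A sample is drawn from $Q=P*\mu$ in $\mathbb R^m$, where both the signal $P$ and the noise $\mu$ are unknown, and the dimension of the support of $P$ is to be estimated. We show that it is enough to know that $\mu$ is symmetric and that its characteristic function has no zeros. No parametric form, independence of coordinates, smallness or sample of the noise is needed, and many asymmetric laws are also allowed. The estimate is obtained from the phase of the empirical characteristic function by a convex program. It finds the dimension of every closed manifold with exponentially small probability of error. It also recovers the dimension of a fractal, for almost every continuous density on it and for almost every $C^1$ deformation of it. For closed manifolds and noise of order one in every direction, a sample of size of order $m+\log(1/\alpha)$ suffices for error probability $\alpha$. This size is necessary even if the noise is known to be standard normal.

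*Key words and phrases.* Blind deconvolution, intrinsic dimension, entropy dimension, phase function, manifold, fractal.

## 1. Introduction

Suppose that we observe
$$Y_j=X_j+\xi_j,\qquad j=1,\dots,n,$$
where all the vectors $X_j,\xi_j\in\mathbb R^m$ are independent, $X_j$ has law $P$ and $\xi_j$ has law $\mu$. Let $N(E;\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover a set $E$. The quantity to be estimated is
$$\dim(P):=\lim_{\varepsilon\to0}\frac{\log N(\operatorname{supp}(P);\varepsilon)}{\log(1/\varepsilon)}.$$

Koltchinskii (2000) solved this problem for a *known* symmetric $\mu$ with nonvanishing characteristic function. His estimate has exponentially small error probability when the dimension has finitely many possible values. He also raised the problem of adaptation to unknown noise, and solved it for normal noise by estimating the covariance. For general noise this route is closed, since $Q=P*\mu$ determines neither $\mu$ nor $P$.

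We show that the dimension can nevertheless be recovered over his whole class of noise distributions, with no knowledge of $\mu$. Theorems 3.1 and 3.2 give a formula for the dimension in terms of the phase of the characteristic function of $Q$, a finite sample bound, and a consistent estimate without tuning parameters. They require a lower bound on the geometric mean of the modulus of the characteristic function of $P$. We prove this bound for *every* closed manifold and for almost every fractal. For manifolds we also find the optimal dependence of the sample size on $m$ (Theorem 4.3).

Most later work on geometric inference under additive noise takes the noise to be known or isotropic normal; see Balakrishnan et al. (2012), Genovese et al. (2012) and Fefferman et al. (2023). Kim, Rinaldo and Wasserman (2019) studied dimension estimation without noise. The closest results for unknown noise are those of Gassiat, Le Corff and Lehéricy (2022) and Capitao-Miniconi, Gassiat and Lehéricy (2023). They recover $P$ and its support when the noise splits into two known, independent blocks of coordinates and the blocks of the signal are suitably dependent. We recover less, but assume no such splitting.

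The use of the phase to remove unknown symmetric errors is due to Delaigle and Hall (2016); see Law, Yau and Sejdinovic (2017) for multivariate data and Hayes (1982) for finite arrays. There, identifiability rests on the assumption that the signal has no symmetric factor. We make no such assumption. In particular, our results cover spheres, whose phase takes only the values $\pm1$. Minimizing the peak of a filtered signal under a normalization of the filter is a known device in blind equalization [Vembu et al. (1994)]. What appears to be new is that, with a logarithmic normalization, the minimal peak measures the dimension.

Section 2 defines the estimate, and Section 3 gives the general results. Sections 4 and 5 treat manifolds and fractals. Section 6 describes the limits of the approach, and Section 7 contains the proofs.

## 2. The phase functional and flat noise: preliminaries

We use the Euclidean norm, and $B(x;\varepsilon)$ is a closed ball. For a finite complex measure $\nu$, let $\|\nu\|$ be its total variation and let $\tilde\nu(t):=\int e^{i(t,x)}\nu(dx)$. Put $\operatorname{sgn}z:=z/|z|$ and $\operatorname{sgn}0:=1$. The empirical measure of $Y_1,\dots,Y_n$ is $Q_n$.

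We need two probability measures on the frequencies. Let $\lambda$ be the law of $U\theta$, where $U$ is standard Cauchy and $\theta$ is independent of $U$ and uniform on the unit sphere. Let $\gamma$ have density proportional to $(1+|t|^2)^{-2m}$. For $R\ge2$, let $\lambda_R$ and $\gamma_R$ be their images under $t\mapsto Rt$. Define the geometric mean
$$G(\nu;R):=\exp\int\log|\tilde\nu|\,d\lambda_R.$$
It satisfies $G(\nu*\nu';R)=G(\nu;R)G(\nu';R)$.

A *filter* is a Borel function $w:\mathbb R^m\to[0,R^m]$ with $\int\log w\,d\lambda_R\ge0$. Define
$$V(Q;R):=\inf_w\ \sup_{x\in\mathbb R^m}\left|\int e^{-i(t,x)}\,w(t)\operatorname{sgn}\tilde Q(t)\,\gamma_R(dt)\right|,\tag{2.1}$$
where the infimum is over all filters, and
$$\dim_R(Q):=-\frac{2\log V(Q;R)}{\log R}.$$
In (2.1) a convex functional is minimized over a convex set, and $Q$ enters only through its phase. Our estimate is $\dim_R(Q_n)$.

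We allow any noise whose characteristic function can be made roughly constant in modulus by a nonnegative multiplier. For $\kappa\in(0,1]$ and $H\in[1,\infty]$, write $\mu\in\mathscr F(R,\kappa,H)$ if there are a complex measure $\sigma$ and a Borel function $h:\mathbb R^m\to[0,\infty)$ such that
$$\tilde\sigma=h\tilde\mu\ \text{ a.e.},\qquad\|\sigma\|\le1,\qquad G(\sigma;R)\ge\kappa,\qquad h\le H\ \text{ on }B(0;R^2).\tag{2.2}$$
Call $\mu$ *flat* if there is a $\kappa$ such that $\mu\in\mathscr F(R,\kappa,\infty)$ for all $R\ge2$. The estimate does not use $\sigma$ or $h$.

The main example is a symmetric $\mu$ for which $\tilde\mu$ has no zeros. By continuity,
$$\tilde\mu(t)\ge\rho(|t|),\qquad t\in\mathbb R^m,\tag{2.3}$$
for some nonincreasing $\rho>0$. Taking $\sigma=\delta_0$ and $h=1/\tilde\mu$, we get $\mu\in\mathscr F(R,1,1/\rho(R^2))$. Flat noise may also be asymmetric, and its characteristic function may have zeros.

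**PROPOSITION 2.1.** *The following laws, and all finite convolutions of them, are flat:*

1. *any $\mu$ with $\tilde\mu>0$ a.e.;*
2. *any $\mu$ with $\inf|\tilde\mu|>0$, such as a compound Poisson law or a law with an atom of mass greater than $1/2$;*
3. *the law of $\zeta a$, where $a\in\mathbb R^m\setminus\{0\}$ and $\zeta$ is standard exponential or uniform on $[-1,1]$.*

## 3. Estimation of the dimension with unknown noise

Let $d\in[0,m]$ and $C\ge1$. We consider the conditions
$$P(B(x;\varepsilon))\le C\varepsilon^d\quad\text{for all }x\text{ and all }\varepsilon>0,\tag{3.1}$$
$$N(\operatorname{supp}(P);\varepsilon)\le\Theta\varepsilon^{-d}\quad\text{for }0<\varepsilon\le1,\tag{3.2}$$
$$G(P;R)\ge\kappa R^{-d/2}.\tag{3.3}$$
The first two hold in the class studied by Koltchinskii (2000), and together they imply that $\dim(P)=d$. The third is verified in Sections 4 and 5.

To see its role, suppose that $\tilde\mu>0$, so that $Q$ and $P$ have the same phase. Integrating the function in (2.1) against $P$ and using Jensen's inequality gives $V\gtrsim G(P;R)$. The filter $|\tilde P|/G(P;R)$ turns that function into a smoothing of $P$, and gives $V\lesssim R^{-d}/G(P;R)$. Under (3.3) the two bounds meet at $R^{-d/2}$.

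**THEOREM 3.1.** *There is a constant $A=A(m)\ge8$ with the following property. Let $P$ satisfy (3.1) and (3.3), let $\mu\in\mathscr F(R,\kappa,H)$ with $H<\infty$, and let $\kappa^2R^{m/2}\ge A$. Then for all $n$,*
$$\mathbb P\left\{|\dim_R(Q_n)-d|>\frac{2\log(AC/\kappa^2)}{\log R}\right\}\le2\exp\left\{-\frac n{8H^2R^{4m}}\right\}.$$

The scale $R$ can be chosen from the data. Let $\hat R_n$ be the largest $R\in\{2,4,8,\dots\}$ such that
$$R^{2m}\le n^{1/8}\qquad\text{and}\qquad\gamma_R\{t:|\tilde Q_n(t)|<n^{-1/8}\}\le R^{-2m},\tag{3.4}$$
and let $\hat R_n:=2$ if there is none. Call $P$ *$d$-spread* if it satisfies (3.1) for some $C$ and
$$\liminf_{R\to\infty}\frac{\log G(P;R)}{\log R}\ge-\frac d2.$$

**THEOREM 3.2.** *If $P$ is $d$-spread and $\mu$ is flat, then*
$$\lim_{R\to\infty}\dim_R(P*\mu)=d\qquad\text{and}\qquad\lim_{n\to\infty}\dim_{\hat R_n}(Q_n)=d\quad\text{a.s.}$$
*In particular, if $P*\mu=P'*\mu'$, where $P'$ is $d'$-spread and $\mu'$ is flat, then $d=d'$.*

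## 4. The case of closed manifolds

Let $D\ge1$ be an integer, $0<\tau\le1$ and $K\ge1$. Denote by $\mathscr M(D,\tau,K)$ the class of all $P$ whose support $M\subset B(0;1)$ is a compact $C^2$ submanifold without boundary, of some dimension $d\le D$, such that
$$\operatorname{dist}(y-x,T_xM)\le\frac{|y-x|^2}{2\tau},\qquad x,y\in M,\tag{4.1}$$
$$K^{-1}\varepsilon^d\le P(B(x;\varepsilon))\le K\varepsilon^d,\qquad x\in M,\ 0<\varepsilon\le1.\tag{4.2}$$
Here $T_xM$ is the tangent space. Condition (4.1) says that the reach of $M$ is at least $\tau$ [Federer (1959), Theorem 4.18].

Every closed $C^2$ submanifold of the ball, carrying a density bounded away from zero and infinity, belongs to one of these classes. It need not be connected or in general position. Condition (4.2) implies (3.1) with $C=2^DK$.

**PROPOSITION 4.1.** *Let $P\in\mathscr M(D,\tau,K)$, $d=\dim(P)$ and $\kappa_0:=\tau^{D/2}/(2K)$. For every fixed unit vector $\theta$ and every $R\ge2$,*
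$$\mathbb E\log|\tilde P(RU\theta)|\ge\log(\kappa_0R^{-d/2}).$$
*In particular, (3.3) holds with $\kappa=\kappa_0$, and $P$ is $d$-spread.*

Thus the dimension of a closed manifold is identifiable under arbitrary flat noise. Theorem 3.1 gives the following bound, since its tolerance equals $2/5$ for the stated $R$.

**COROLLARY 4.2.** *Let $\kappa\le\kappa_0$ and $R:=(2^DAK/\kappa^2)^5$. Let $\hat d_n$ be an integer nearest to $\dim_R(Q_n)$. For all $P\in\mathscr M(D,\tau,K)$ and $\mu\in\mathscr F(R,\kappa,H)$,*
$$\mathbb P\{\hat d_n\ne\dim(P)\}\le2\exp\{-n/(8H^2R^{4m})\}.$$

These constants depend badly on $m$. Projecting the data removes this defect. Put
$$k:=\lceil K(50/\tau)^D\rceil,\qquad R:=(4^DA(k)K/\kappa_0^2)^5.\tag{4.3}$$
If $m<k$, append zero coordinates to the observations. Let $d_n^*$ be an integer nearest to
$$\sup_\Pi\ \dim_R(\Pi Q_n).$$
Here $\Pi$ ranges over the matrices with $k$ orthonormal rows, $\Pi Q_n$ is the image measure, and $\dim_R$ is computed in $\mathbb R^k$. This estimate depends only on $D,\tau,K$.

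Let $\mathscr S(\rho,v)$ be the class of symmetric laws that satisfy (2.3) and $\int|x|^2\,d\mu\le v$.

**THEOREM 4.3.** (i) *There is a constant $L=L(D,\tau,K,\rho)$, not depending on $m$, such that for $n\ge L(1+v)$,*
$$\sup_{P\in\mathscr M(D,\tau,K)}\ \sup_{\mu\in\mathscr S(\rho,v)}\mathbb P\{d_n^*\ne\dim(P)\}\le e^{-n/L}.$$

(ii) *Let $D\ge2$, $K\ge4$, $m\ge3$ and $\mu=N(0,I)$. The maximal error probability of any estimate over $\mathscr M(D,\tau,K)$ is at least $e^{-2n}/4$. It is at least $1/3$ if $n\le m/100$.*

For example, let $\rho(r)=e^{-r^2/2}$ and $v=m$. By Jensen's inequality, $\mathscr S(\rho,m)$ contains every mixture of centered normal laws with covariance at most $I$. By the inequality $1-\cos u\le u^2/2$, it contains every symmetric infinitely divisible law with covariance at most $I$. The noise may have length of order $\sqrt m$, while the manifold lies in the unit ball.

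Over this class, the sample size needed for error probability $\alpha\le1/8$ is of order
$$m+\log(1/\alpha).$$
Knowing the noise to be standard normal would save only a factor depending on $D,\tau,K$.

The phase also determines at least part of the manifold.

**THEOREM 4.4.** *Let $P,P'\in\mathscr M(D,\tau,K)$ have supports $M,M'$. Suppose that $P*\mu=P'*\mu'$, where $\mu,\mu'$ are symmetric with nonvanishing characteristic functions. Then $M$ and $M'$ have the same dimension $d$, and $M\cap M'$ has positive $d$-dimensional volume. If both are connected and real analytic, then $M=M'$.*

## 5. The case of fractals

Following Hunt, Sauer and Yorke (1992), we say that a property holds for *almost every* element of a separable Banach space if there is a random element $\Xi$ such that, for each fixed $f$, the element $f+\Xi$ has the property a.s. The elements with the property are then dense.

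We write $fP$ for the measure with density $f$ with respect to $P$, and $F_*P$ for the image of $P$ under a map $F$.

**THEOREM 5.1.** *Let $P$ be supported in $B=B(0;1)$ and satisfy (3.2). For almost every $f\in C(B)$ and almost every $F\in C^1(B;\mathbb R^m)$, each of the measures $\nu=fP$ and $\nu=F_*P$ satisfies*
$$\liminf_{R\to\infty}R^{d/2}(\log R)^8\,G(\nu;R)>0.\tag{5.1}$$

Randomization is a classical way to obtain upper bounds of order $|t|^{-d/2}$ on Fourier transforms [Kahane (1985)]. Here we need the opposite bound.

**COROLLARY 5.2.** *Let $P$ also satisfy (3.1). Let $P'$ be $fP/\int f\,dP$ with $f>0$, or $F_*P$ with $F$ bi-Lipschitz, where $f$ or $F$ is as in Theorem 5.1. Then $P'$ is $d$-spread and $\dim(P')=d$. For a sample from $P'*\mu$, the following hold a.s.*

1. *If $\mu$ is flat, then $\dim_{\hat R_n}(Q_n)\to d$.*
2. *If $\tilde\mu(t)\ge b(1+|t|)^{-a}$ with $a,b>0$, and $R_n=n^{1/(8(m+a))}$, then*
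$$|\dim_{R_n}(Q_n)-d|=O(\log\log n/\log n).$$
3. *If $\tilde\mu(t)\ge e^{-a|t|^2}$ and $R_n=(\log n)^{1/5}$, then*
$$|\dim_{R_n}(Q_n)-d|=O(\log\log\log n/\log\log n).$$

One may take for $P$ the natural measure on the Cantor set, the Sierpinski gasket or the Koch curve. The rate in part 2 is within a factor $\log\log n$ of the rate obtained for known noise in Theorem 3.3 of Koltchinskii (2000). We do not claim that the rates in parts 2 and 3 are optimal.

## 6. Limits of recovery with unknown noise

Some condition such as (3.3) is necessary. Let $P$ have independent coordinates, each with density the average of two centered triangular densities of small, incommensurable widths. Then $\tilde P>0$, and (3.1) and (3.2) hold with $d=m$. The identity $P*\delta_0=\delta_0*P$ explains the same data by a signal of dimension $m$ and by one of dimension $0$.

Symmetry of the noise alone is not enough either. This follows from the same identity with $P$ uniform on a sphere.

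The number of clusters is not identifiable over our class, even for manifolds. The measure $\eta=\frac35\delta_0+\frac15(\delta_a+\delta_{-a})$ has $\tilde\eta\ge1/5$, and $(P*\eta)*\mu=P*(\eta*\mu)$. So one small sphere cannot be distinguished from three.

Our results do not cover the natural measure on the undeformed middle-third Cantor set, for which $G(P;R)$ is of order $R^{-d}$. We do not know whether the phase determines the dimension among all natural self-similar measures. Finally, our constants are large, and we give no efficient algorithm for the supremum that defines $d_n^*$.

## 7. Proofs of the main results

We start with four standard facts. First, if $F$ is bounded and continuous on the closed upper half-plane and analytic in its interior, then
$$\log|F(iR)|\le\mathbb E\log|F(RU)|.\tag{7.1}$$
This is the Poisson–Jensen inequality [Garnett (1981), Chapter II].

Second, the density of $\lambda$ is proportional to $|t|^{1-m}(1+|t|^2)^{-1}$. Hence $I_m:=\int\log(d\lambda/d\gamma)\,d\lambda$ is finite. For bounded $u\ge0$, Jensen's inequality gives
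$$\int u\,d\gamma_R=\int u\,\frac{d\gamma_R}{d\lambda_R}\,d\lambda_R\ge e^{-I_m}\exp\int\log u\,d\lambda_R.\tag{7.2}$$

Third, for complex $z,z'$,
$$\big||z|\operatorname{sgn}z'-z\big|\le\big||z|-|z'|\big|+|z'-z|\le2|z'-z|.\tag{7.3}$$

Fourth, let $Z_R:=\int|\tilde Q_n-\tilde Q|\,d\gamma_R$. Then $\mathbb EZ_R\le n^{-1/2}$, and changing one observation changes $Z_R$ by at most $2/n$. The bounded differences inequality gives $\mathbb P\{Z_R>\mathbb EZ_R+s\}\le e^{-ns^2/2}$. Therefore
$$\mathbb P\{Z_R>\delta\}\le2e^{-n\delta^2/8},\tag{7.4}$$
the bound being trivial for $\delta<2n^{-1/2}$.

We now fix $A$. All derivatives of the density of $\gamma$ are integrable, so $|\tilde\gamma(x)|\le c_m(1+|x|)^{-m-1}$. Splitting into dyadic shells around $x$, we obtain from (3.1) that
$$\int|\tilde\gamma(R(y-x))|\,P(dy)\le c_mCR^{-d}\Big(1+\sum_{j\ge0}2^{(j+1)d-j(m+1)}\Big)\le c_m'CR^{-d}.\tag{7.5}$$
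Choose $A\ge\max\{8e^{I_m},\,c_m'+4\}$ so large that also $\gamma\{|t|>R\}\le AR^{-3m}$ for all $R\ge1$.

**LEMMA 7.1.** *Let $\|\nu\|\le1$ and $G(\nu;R)\ge g\ge AR^{-m}$. Let $Q'$ be a probability measure such that*
$$\int\big||\tilde\nu|\operatorname{sgn}\tilde Q'-\tilde\nu\big|\,d\gamma_R\le4R^{-2m}.\tag{7.6}$$

(a) *Then $V(Q';R)\ge g/A$.*

(b) *If moreover $\nu=P*\sigma$, where $\|\sigma\|\le1$ and $P$ satisfies (3.1), then $V(Q';R)\le ACR^{-d}/g$.*

**PROOF.** For a filter $w$, put
$$T_w(x):=\int e^{-i(t,x)}w(t)\operatorname{sgn}\tilde Q'(t)\,\gamma_R(dt).$$
Integrate $T_w$ against the complex conjugate of $\nu$. By Fubini's theorem, (7.6), the bound $w\le R^m$ and (7.2),
$$\begin{aligned}\sup_x|T_w(x)|&\ge\left|\int w\,\operatorname{sgn}\tilde Q'\ \overline{\tilde\nu}\,d\gamma_R\right|\\&\ge\int w|\tilde\nu|\,d\gamma_R-4R^{-m}\ \ge\ e^{-I_m}g-4R^{-m}.\end{aligned}$$
The last expression is at least $8g/A-4g/A$. This proves (a).

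For (b), take $w=|\tilde\nu|/g$. It is a filter, since $w\le1/g\le R^m$ and $G(\nu;R)\ge g$. By (7.6),
$$g|T_w(x)|\le\left|\int\tilde\gamma(R(y-x))\,\nu(dy)\right|+4R^{-2m}.$$
Since (7.5) is uniform in $x$ and $\|\sigma\|\le1$, the first term on the right is at most $c_m'CR^{-d}$. The sum is thus at most $ACR^{-d}$. □

**PROOF OF THEOREM 3.1.** Take $\sigma,h$ from (2.2), and put $\nu:=P*\sigma$ and $g:=\kappa^2R^{-d/2}$. Then $\|\nu\|\le1$ and $G(\nu;R)\ge g\ge AR^{-m}$.

Since $\tilde\nu=h\tilde Q$ a.e., (7.3) bounds the integrand in (7.6), with $Q'=Q_n$, by $2h|\tilde Q_n-\tilde Q|$. The integrand is also at most 2. As $R^m\ge A$, we have $\gamma_R\{|t|>R^2\}\le R^{-2m}$. Thus (7.6) holds whenever
$$\int_{B(0;R^2)}|\tilde Q_n-\tilde Q|\,d\gamma_R\le R^{-2m}/H.\tag{7.7}$$
On this event, Lemma 7.1 gives
$$\frac{\kappa^2}{A}R^{-d/2}\le V(Q_n;R)\le\frac{AC}{\kappa^2}R^{-d/2}.$$
It remains to take logarithms and to apply (7.4) with $\delta=R^{-2m}/H$. □

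**PROOF OF THEOREM 3.2.** For each $R$, let $\nu_R:=P*\sigma_R$, with $\sigma_R$ from (2.2). By assumption, there are numbers $g_R=R^{-d/2+o(1)}$ with $G(\nu_R;R)\ge g_R$. They exceed $AR^{-m}$ for large $R$. By Lemma 7.1, there are numbers $\epsilon_R\to0$ such that $|\dim_R(Q')-d|\le\epsilon_R$ whenever $R$ is large and $Q'$ satisfies (7.6) with $\nu=\nu_R$. For $Q'=Q$ the integral in (7.6) is zero. This proves the first limit, and with it the last assertion.

By (7.4) and the Borel–Cantelli lemma, a.s. for all large $n$ we have $Z_R\le n^{-1/4}$ for every dyadic $R$ with $R^{2m}\le n^{1/8}$. We work on this event.

Since $G(\nu_R;R)>0$ for large $R$, we have $\tilde Q\ne0$ a.e. For fixed dyadic $R$, Markov's inequality then gives
$$\gamma_R\{|\tilde Q_n|<n^{-1/8}\}\le\gamma_R\{|\tilde Q|<2n^{-1/8}\}+n^{-1/8}\to0.$$
Hence $\hat R_n\to\infty$.

By (7.3), the integrand in (7.6) with $Q'=Q_n$ is at most
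$$|\operatorname{sgn}\tilde Q_n-\operatorname{sgn}\tilde Q|\le2\min\{1,\,|\tilde Q_n-\tilde Q|/|\tilde Q_n|\}.$$
For $R=\hat R_n$, (3.4) bounds its integral by $2R^{-2m}+2n^{1/8}Z_R\le4R^{-2m}$. The error of the estimate is therefore at most $\epsilon_{\hat R_n}$, which tends to zero. □

**PROOF OF PROPOSITION 2.1.** For a convolution, convolve the measures $\sigma$ and multiply the functions $h$. In case 1 take $\sigma=\delta_0$, and in case 2 take $\sigma=\mu$.

In case 3, put $s=(a,t)$ and $u=s/R$. Under $\lambda_R$, the law of $u$ does not depend on $R$, and $\log|u|$ is integrable. The Laplace density $e^{-|y|}/2$ and its derivative both have $L_1$-norm one. Mapping them by $y\mapsto ya/R$ shows that $1/(1+u^2)$ and $u/(1+u^2)$ are Fourier transforms of complex measures of norm one.

In the exponential case, $\tilde\mu=1/(1-is)$. Take
$$\tilde\sigma=\frac{R^{-1}+iu}{2(1+u^2)},\qquad h=\frac{1+s^2}{2R(1+u^2)}.$$
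Then $\|\sigma\|\le1$ and $|\tilde\sigma|\ge|u|/(2+2u^2)$. So $G(\sigma;R)$ is bounded away from zero uniformly in $R$.

In the uniform case, $\tilde\mu=(\sin s)/s$. Take
$$\tilde\sigma=\frac{u\sin s}{1+u^2},\qquad h=\frac{Ru^2}{1+u^2}.$$
Again $\|\sigma\|\le1$. To bound $G(\sigma;R)$, apply (7.1) to $F(z)=(1-e^{2iz|(a,\theta)|})/2$. This gives
$$\int\log|\sin s|\,d\lambda_R\ge\mathbb E\log\frac{1-e^{-2|(a,\theta)|}}2>-\infty,$$
a bound that does not depend on $R$. □

**PROOF OF PROPOSITION 4.1.** Let $x_0$ maximize $(\theta,x)$ over $M$, and put
$$F(z):=\int e^{iz(\theta,x_0-x)}P(dx).$$
This function is entire and is bounded by 1 in the upper half-plane. For real $u$, $|F(u)|=|\tilde P(u\theta)|$.

Since $M$ has no boundary, $\theta$ is orthogonal to $T_{x_0}M$. By (4.1), $(\theta,x_0-x)\le1/(2R)$ for all $x\in M\cap B(x_0;\sqrt{\tau/R})$. By (4.2),
$$F(iR)=\int e^{-R(\theta,x_0-x)}P(dx)\ge e^{-1/2}K^{-1}(\tau/R)^{d/2}\ge\kappa_0R^{-d/2}.$$
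Now apply (7.1), and average over $\theta$ to get (3.3). □

The next lemma is a standard reduction; compare Lemma 4.1 of Fefferman et al. (2023).

**LEMMA 7.2.** *Let $P\in\mathscr M(D,\tau,K)$ and $m\ge k$, with $k$ from (4.3). There is a matrix $\Pi_0$ with $k$ orthonormal rows such that $|\Pi_0(y-x)|\ge|y-x|/2$ for all $x,y\in M$.*

**PROOF.** Let $r=\tau/25$, and take a maximal subset of $M$ whose points are more than $r$ apart. The balls of radius $r/2$ around these points are disjoint, so by (4.2) there are at most $k$ of them. Let the rows of $\Pi_0$ span a subspace containing these points. Let $S$ be the orthogonal projection onto its orthogonal complement. Then $|Sx|\le r$ on $M$.

Let $e$ be a unit tangent vector at $x$, and let $c$ be a geodesic with $c(0)=x$ and $c'(0)=e$. (For a $C^2$ manifold it exists by Peano's theorem.) Its acceleration is normal to $M$, so (4.1) gives $|c''|\le1/\tau$. Hence $s|Se|\le2r+s^2/(2\tau)$ for $s>0$. Taking $s=2\tau/5$ gives $|Se|\le2/5$.

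If $|y-x|\le4r$, this bound and (4.1) give
$$|S(y-x)|\le\left(\tfrac25+\tfrac2{25}\right)|y-x|\le|y-x|/2.$$
If $|y-x|>4r$, then $|S(y-x)|\le2r\le|y-x|/2$. The lemma follows. □

**PROOF OF THEOREM 4.3.** (i) Appending zero coordinates preserves all the assumptions, so let $m\ge k$. Put
$$S_n:=\sup_{|t|\le R^2}|\tilde Q_n(t)-\tilde Q(t)|,\qquad\delta:=\rho(R^2)R^{-2k}.$$
The functions $\sin u$ and $\cos u-1$ are 1-Lipschitz and vanish at zero. Apply symmetrization and the contraction inequality [Ledoux and Talagrand (1991), Theorem 4.12] to each of them. With independent random signs $\epsilon_j$, this gives
$$\mathbb ES_n\le8R^2\,\mathbb E\Big|n^{-1}\sum_j\epsilon_jY_j\Big|\le8R^2\sqrt{(1+v)/n}.$$
Let $L:=256R^4/\delta^2$. For $n\ge L(1+v)$ we have $\mathbb ES_n\le\delta/2$. The bounded differences inequality then yields $\mathbb P\{S_n>\delta\}\le e^{-n\delta^2/8}\le e^{-n/L}$.

Suppose that $S_n\le\delta$, and let $d=\dim(P)$, so that $d\le k$. Fix any $\Pi$. The Fourier transform of $\Pi Q$ is $\tilde Q(\Pi^{\top}t)$, and $\Pi^\top$ is an isometry. Hence $\Pi\mu$ satisfies (2.2) in $\mathbb R^k$ with $\sigma=\delta_0$ and $H=1/\rho(R^2)$, and the projected sample satisfies (7.7) with $k$ in place of $m$. As in the proof of Theorem 3.1, (7.6) holds for $\nu=\Pi P$ and $Q'=\Pi Q_n$.

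Proposition 4.1 holds in each direction separately. Therefore $G(\Pi P;R)\ge g:=\kappa_0^2R^{-d/2}$, however singular $\Pi M$ may be. Also $g\ge A(k)R^{-k}$ by (4.3). Lemma 7.1(a) and (4.3) now give
$$\dim_R(\Pi Q_n)\le d+2/5\qquad\text{for every }\Pi.$$
By Lemma 7.2, $\Pi_0P$ satisfies (3.1) with $C=4^DK$. So Lemma 7.1(b) gives $\dim_R(\Pi_0Q_n)\ge d-2/5$. Hence $d_n^*=d$.

(ii) Let $P_1$ and $P_2$ be uniform on a centered unit circle and on the unit sphere in $\mathbb R^3$. For every linear isometry $O:\mathbb R^3\to\mathbb R^m$, both $OP_1$ and $OP_2$ belong to the class.

By convexity, the Kullback–Leibler divergence between $OP_1*\mu$ and $OP_2*\mu$ is at most 2. The Bretagnolle–Huber inequality bounds the sum of the two error probabilities of any test below by $e^{-2n}/2$. This proves the first claim.

For the second, choose $O$ uniformly at random. Fix $j\in\{1,2\}$. Let $\mathcal L$ be the density, with respect to $\mu^{\otimes n}$, of the resulting mixture of the laws $(OP_j*\mu)^{\otimes n}$. If $O'$ is an independent copy of $O$ and $X,X'$ are independent with law $P_j$, then
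$$\int\mathcal L^2\,d\mu^{\otimes n}=\mathbb E_{O,O'}\Big(\mathbb E_{X,X'}e^{(OX,O'X')}\Big)^n.$$
Given $O,O'$, the variable $(OX,O'X')$ is symmetric and is bounded by the Frobenius norm $\|O^\top O'\|_F$. The inner expectation is thus at most $\exp(\|O^\top O'\|_F^2/2)$.

Each of the nine entries of $O^\top O'$ is distributed as a coordinate $\zeta$ of a uniform unit vector. The even moments of $\zeta$ do not exceed those of $N(0,1/m)$. By convexity, for $n\le m/100$,
$$\int\mathcal L^2\,d\mu^{\otimes n}\le\mathbb Ee^{9n\zeta^2/2}\le(1-9n/m)^{-1/2}<1.05.$$
Each mixture is therefore within $\frac12\sqrt{0.05}<1/8$ of $\mu^{\otimes n}$ in total variation distance. The two mixtures are within $1/4$ of each other, so any estimate errs with probability at least $3/8$ under one of them. □

**PROOF OF THEOREM 4.4.** The dimensions agree by Theorem 3.2 and Proposition 4.1. Since $\tilde\mu,\tilde\mu'>0$, we have $\tilde P\,\overline{\tilde P'}=|\tilde P||\tilde P'|$. By (7.2) and Proposition 4.1,
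$$R^d\iint\tilde\gamma(R(x-y))\,P'(dy)P(dx)=R^d\int|\tilde P||\tilde P'|\,d\gamma_R\ge e^{-I_m}\kappa_0^2.$$
The function $x\mapsto R^d\int|\tilde\gamma(R(x-y))|P'(dy)$ is bounded uniformly in $R$ by (7.5). For $x\notin M'$ it is $O(R^{d-m-1})$. Dominated convergence shows that $P(M')>0$. By (4.2), $M\cap M'$ has positive volume.

Now let the manifolds be connected and analytic. Let $\Omega$ be the set of points all of whose neighborhoods meet $M\cap M'$ in positive volume. It is a nonempty closed subset of $M\cap M'$. Near $x\in\Omega$, the analytic functions that define $M'$ vanish on a subset of $M$ of positive volume. Hence they vanish on a neighborhood of $x$ in $M$. As the dimensions agree, $M$ and $M'$ coincide near $x$. So $\Omega$ is open in both manifolds, and $M=\Omega=M'$. □

For the next proof we use an inequality of Bobkov and Chistyakov (2014). If finitely many independent real random variables have densities bounded by $M_1,M_2,\dots$, then their sum has a density bounded by
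$$\sqrt2\,\Big(\sum_jM_j^{-2}\Big)^{-1/2}.\tag{7.8}$$

**PROOF OF THEOREM 5.1.** Let $\varphi:\mathbb R^m\to[0,1]$ be smooth, equal to 1 on $[0,1]^m$ and supported in $(-1/2,3/2)^m$. Put $\varphi_{k,z}(x):=\varphi(2^kx-z)$ for $k\ge1$ and $z\in\mathbb Z^m$. For densities and for maps, respectively, define
$$\Xi:=\sum_{k,z}k^{-2}\eta_{k,z}\varphi_{k,z},\qquad\Xi:=\sum_{k,z}k^{-2}2^{-k}\eta_{k,z}\varphi_{k,z}.$$
The $\eta_{k,z}$ are independent and uniform on $[-1,1]$ in the first case and on $[-1,1]^m$ in the second. The series converge in $C(B)$ and in $C^1(B;\mathbb R^m)$, respectively, with nonrandom bounds on the norms.

Fix $f$ or $F$, and let $\nu=(f+\Xi)P$ or $\nu=(F+\Xi)_*P$. Below, $c$ denotes positive constants that depend only on $m,\Theta$ and $F$. Put
$$b(t):=\frac{|t|}{(2+|t|)^{1+d/2}\log^2(2+|t|)}.$$

**CLAIM.** *For $t\ne0$ and $u>0$, $\ \mathbb P\{|\tilde\nu(t)|\le u\,b(t)\}\le cu$.*

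Let $\Phi(x)$ be $(t,x)$ in the first case and $(t,F(x)+\Xi(x))$ in the second. Choose $k$ with
$$\Lambda(2+|t|)\le2^k<2\Lambda(2+|t|).$$
We take the constant $\Lambda\ge1$ so large that $\Phi$ changes by at most $1/5$ as $x$ ranges over $B\cap\operatorname{supp}\varphi_{k,z}$ and $\eta_{k,z}$ ranges over all its values. This is possible because $F+\Xi$ has a nonrandom Lipschitz bound.

Let $p_z:=\int\varphi_{k,z}\,dP$. Then $\sum_zp_z\ge1$, and by (3.2) at most $c2^{kd}$ terms are nonzero. By the Cauchy–Schwarz inequality, some residue class $J$ of $\mathbb Z^m$ modulo 2 satisfies
$$\sum_{z\in J}p_z^2\ge2^{-kd}/c.$$
Discard from $J$ the indices with $p_z=0$. The functions $\varphi_{k,z}$, $z\in J$, have disjoint supports.

In the first case, let $\zeta_z:=\eta_{k,z}$. In the second, choose $l$ with $|t_l|\ge|t|/\sqrt m$, and let $\zeta_z$ be the $l$th coordinate of $\eta_{k,z}$. Condition on all the variables except $\zeta_z$, $z\in J$. Since the supports are disjoint, $\tilde\nu(t)$ is a constant plus $\sum_{z\in J}W_z(\zeta_z)$, where
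$$W_z'=\beta\int\varphi_{k,z}\,e^{i\Phi}\,dP.$$
Here $\beta=k^{-2}$ in the first case and $\beta=it_lk^{-2}2^{-k}$ in the second. In both cases $|\beta|2^{-kd/2}\ge b(t)/c$.

For each $z$, the relevant values of $\beta e^{i\Phi}/|\beta|$ lie on an arc of length $1/5$. On such an arc, either the real or the imaginary part has constant sign and modulus at least $1/2$. So either $\operatorname{Re}W_z$ or $\operatorname{Im}W_z$ is monotone in $\zeta_z$, with derivative at least $|\beta|p_z/2$ in modulus. That variable has a density bounded by $1/(|\beta|p_z)$.

One of the two alternatives, say the first, holds on a set of indices that carries at least half of $\sum_{z\in J}p_z^2$. Apply (7.8) to these indices. Adding the remaining independent terms cannot increase the bound. Hence $\operatorname{Re}\tilde\nu(t)$ has a conditional density bounded by $c/b(t)$, and the claim follows.

Let $\ell(t):=\log^+(b(t)/|\tilde\nu(t)|)$. By the claim, $\mathbb Ee^{\ell(t)/2}\le c$ for all $t\ne0$. Jensen's and Markov's inequalities give
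$$\mathbb P\left\{\int\ell\,d\lambda_{2^j}>3\log j\right\}\le cj^{-3/2}.$$
For $2^j\le R<2^{j+1}$, comparison of the Cauchy densities shows that $\lambda_R\le2\lambda_{2^j}$. By the Borel–Cantelli lemma, a.s.
$$\int\ell\,d\lambda_R\le6\log\log R+c\qquad\text{for all large }R.$$
On the other hand, $s/(2+s)$ is increasing in $s$, and $\log(2+R|U|)\le\log R+\log(2+|U|)$. Since $\log|U|$ is integrable, it follows that
$$\int\log b\,d\lambda_R\ge-\frac d2\log R-2\log\log R-c\qquad\text{for large }R.$$
As $\log|\tilde\nu|\ge\log b-\ell$, the last two bounds give (5.1). □

**PROOF OF COROLLARY 5.2.** Positive continuous densities and bi-Lipschitz maps preserve (3.1) and (3.2), with new constants. So $\dim(P')=d$, and $P'$ is $d$-spread by (5.1). Part 1 follows from Theorem 3.2.

For parts 2 and 3, apply Theorem 3.1 with $\kappa=(\log R_n)^{-9}$, which is admissible for large $n$. The tolerance is $O(\log\log R_n/\log R_n)$. The quantity $H^2R_n^{4m}$ is $O(\sqrt n)$ in part 2 and $n^{o(1)}$ in part 3. The error probabilities are therefore summable. □

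## REFERENCES

BALAKRISHNAN, S., RINALDO, A., SHEEHY, D., SINGH, A. and WASSERMAN, L. (2012). Minimax rates for homology inference. In *Proc. 15th Internat. Conf. Artificial Intelligence and Statistics*.

BOBKOV, S. G. and CHISTYAKOV, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* **199** 100–106.

CAPITAO-MINICONI, J., GASSIAT, É. and LEHÉRICY, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

DELAIGLE, A. and HALL, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc. Ser. B* **78** 231–252.

FEDERER, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* **93** 418–491.

FEFFERMAN, C., IVANOV, S., LASSAS, M. and NARAYANAN, H. (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

GARNETT, J. B. (1981). *Bounded Analytic Functions.* Academic Press, New York.

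GASSIAT, É., LE CORFF, S. and LEHÉRICY, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* **40** 941–963.

HAYES, M. H. (1982). The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Trans. Acoust. Speech Signal Process.* **30** 140–154.

HUNT, B. R., SAUER, T. and YORKE, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** 217–238.

KAHANE, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge Univ. Press.

KIM, J., RINALDO, A. and WASSERMAN, L. (2019). Minimax rates for estimating the dimension of a manifold. *J. Comput. Geom.* **10** 42–95.

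KOLTCHINSKII, V. I. (2000). Empirical geometry of multivariate data: a deconvolution approach. *Ann. Statist.* **28** 591–629.

LAW, H. C. L., YAU, C. and SEJDINOVIC, D. (2017). Testing and learning on distributions with symmetric noise invariance. arXiv:1703.07596.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, New York.

VEMBU, S., VERDÚ, S., KENNEDY, R. A. and SETHARES, W. (1994). Convex cost functions in blind equalization. *IEEE Trans. Signal Process.* **42** 1952–1960.
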